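# A fast divide-and-conquer method with high relative accuracy for banded matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigensolvers of quasilinear complexity for banded matrices make errors proportional to the norm of the matrix, while the solvers that attain high relative accuracy have at least quadratic complexity. We show that both properties can be had at once. For every Hermitian floating-point matrix of fixed bandwidth or treewidth, a randomized algorithm computes, in a quasilinear number of bit operations, the spectral decomposition of a matrix that differs from the input by a small relative error in each entry. All eigenvalues are obtained with small relative error, regardless of their size. Any entry of the matrix of eigenvectors is then available with small relative error in polylogarithmic time, and this matrix can be applied to a vector in quasilinear time. In particular, all singular values of a bidiagonal matrix can be computed to high relative accuracy in quasilinear time.

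## 1 Introduction

Let $A\in\mathbb C^{n\times n}$ be a large Hermitian matrix of bandwidth $b$. This paper is concerned with computing its spectral decomposition
$$A=Q\Lambda Q^* \tag{1}$$
when the eigenvalues, or the entries of $Q$, are spread over many orders of magnitude and the small ones matter. Examples are the slow modes of a birth–death chain, the low frequencies of a graded structure, and the small weights of a Gauss quadrature rule.

Two lines of work address (1). The first aims at speed. Gu and Eisenstat [14] accelerated the tridiagonal divide-and-conquer method by the fast multipole method. Vogel et al. [24] and Ou and Xia [21] reached quasilinear complexity by storing $Q$ in factored form. Šušnjara and Kressner [23] obtained a factored $Q$ by extracting bases from spectral projectors in a hierarchical low-rank format, at quasilinear cost as long as the ranks stay small. The errors of all these methods are proportional to $\|A\|_2$. Raising the precision removes their advantage. The bidiagonal matrix with diagonal entries $1$ and superdiagonal entries $2$ has a singular value below $2^{1-n}$, so a normwise guarantee calls for numbers with about $n$ bits, and hence for about $n^2$ bit operations.

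The second line aims at relative accuracy. It includes bisection for tridiagonal and acyclic matrices [16, 7], the zero-shift QR algorithm [9], the dqds algorithm [13, 18], the MRRR algorithm [11], and methods for graded and factored matrices [2, 10, 8]. These methods need at least of the order of $n^2$ operations for the whole spectrum in the worst case. We are not aware of a subquadratic method with such a guarantee, even for the singular values of a bidiagonal matrix.

We propose a method that is both fast and accurate. Suppose that the mantissas and exponents of the entries of $A$ have $\tau$ bits, and set $L=\tau+\log(n/(\varepsilon\delta))$. The method uses $2^{O(b)}nL^{O(1)}$ bit operations. With probability at least $1-\delta$, there is a Hermitian matrix $\tilde A$ with $|\tilde a_{uv}-a_{uv}|\le\varepsilon|a_{uv}|$ for all $u,v$, for which it returns

- all eigenvalues, each with relative error $\varepsilon$;
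- a data structure that gives any entry of $Q$ with relative error $\varepsilon$ in $2^{O(b)}L^{O(1)}$ operations;
- a product of $O(\log n)$ sparse matrices that approximates $Q$ within $\varepsilon$ in norm.

Theorem 10 is the precise statement. No assumption is made on gaps, ranks, definiteness or conditioning. Thus every eigenvalue that the entries of $A$ determine to high relative accuracy is computed to that accuracy.

The method recursively computes minors of submatrices of $A-zI$ as functions of $z$. After a random change in the last digits of the entries, the recursion suffers no serious cancellation at any point of a fine geometric grid. This grid is far too large to be traversed. However, the logarithm of a minor of degree $m$ is close to a piecewise polynomial with about $m$ pieces, and we show how to compute in this format.

Several ingredients have precedents. Expansions of determinants and permanents along tree decompositions are standard; see [6]. Random perturbations are used to regularize eigenvalue problems in [1], and Cheung and Cucker [5] use the affine dependence of a determinant on each entry to bound smoothed componentwise condition numbers. Moroz [19] and Imbach and Moroz [15] evaluate polynomials by piecewise approximation, the latter for floating-point coefficients. Their errors are relative to the size of the coefficients, which can exceed the values of a characteristic polynomial by an exponential factor. We therefore approximate logarithms of values and never form coefficients. Our separation estimate uses spectral averaging as in Wegner [25]. Reading an eigenvector from a well-chosen column of the resolvent is the idea of twisted factorizations [22], and our sparse factors resemble those of the butterfly algorithm [20].

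Section 2 introduces the recursion for minors and bounds its cancellation. Section 3 describes the format in which it is carried out. Eigenvalues and entries of eigenvectors are extracted in section 4. Section 5 constructs the sparse factors and presents the overall algorithm, and section 6 contains applications.

## 2 Divide-and-conquer for minors

### 2.1 Random perturbation

Let $n\ge2$, $b,\tau\ge1$ and $0<\varepsilon,\delta<1/2$. The real and imaginary parts of the entries of $A$ have the form $\mu2^e$ with integers $|\mu|,|e|\le2^\tau$. We only assume that the graph of $A$ has treewidth at most $b$, which includes bandwidth $b$. The letter $C$ denotes sufficiently large absolute constants, and $\mathrm{poly}$ denotes any quantity bounded by $(bL)^{O(1)}$.

Set $\sigma=\varepsilon/3$ and draw the following independent random variables:

- for $u<v$ with $a_{uv}\ne0$, a number $\xi_{uv}$, uniform on the square $1+\sigma([0,1]+\mathrm i[0,1])$, with $\xi_{vu}:=\bar\xi_{uv}$;
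- for each $v$, numbers $\xi_{vv},m_v,g^{(1)}_v,g^{(2)}_v$, uniform on $[1,1+\sigma]$;
- a number $\omega$, uniform on the unit circle.

The algorithm generates only the first $\mathrm{poly}$ digits of each. Define
$$A_0=(a_{uv}\xi_{uv}),\qquad M=\operatorname{diag}(m_v),\qquad \tilde A=M^{-1/2}A_0M^{-1/2}.$$
Then $\tilde A$ is Hermitian and $|\tilde A-A|\le\varepsilon|A|$ entrywise. Its eigenvalues and eigenvectors will be obtained from
$$\chi(z)=\det(A_0-zM),\qquad N(z)=\operatorname{adj}(A_0-zM).$$
We describe the computation for positive eigenvalues. The negative ones are found by repeating it for $-A$ with the same random numbers.

Set $\rho=\sigma\delta/(400n^6)$. Let $h$ be the largest power of two below $\varepsilon\rho/(Cn^3)$, and let $T$ be the smallest power of two above $Cn(2^\tau+L)/h$. We work on the grid
$$z_t=e^{ht},\qquad t\in\mathcal G=\{-T,\dots,T-1\}.$$
Both $\log(1/h)$ and $\log T$ are $O(L)$.

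### 2.2 The recursion

For a diagonal matrix $Z$ and vectors $f,g$, consider the bordered matrix
$$X=\begin{bmatrix}A_0-ZM&f\\ g^T&0\end{bmatrix},$$
whose last row and column carry the index $0$. For $Z=zI$ we have $\det X=-g^TN(z)f$.

We regard $X$ as a sum of *cells*, that is, matrices with one nonzero entry. They are $a_{uv}\xi_{uv}$ at $(u,v)$, $-Z_{vv}m_v$ at $(v,v)$, $f_v$ at $(v,0)$ and $g_v$ at $(0,v)$, with zeros omitted. The cells are grouped into *elements*. For $u\le v$ with $a_{uv}\neq0$, one element consists of the cells of $A_0$ at $(u,v)$ and $(v,u)$, and it touches $u$ and $v$. The *mass element* of $v$ consists of the cells containing $m_v$, $f_v$ and $g_v$, and it touches $v$. The set $\mathcal E$ of all elements has size $O(bn)$.

For $w\subset\mathcal E$, let $X_w$ be the sum of its cells and $w^c=\mathcal E\setminus w$. Let $\partial w$ be the set of indices in $\{1,\dots,n\}$ touched by both $w$ and $w^c$, and let $w^\circ$ be the set of those touched only by $w$.

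We bisect $\mathcal E$ recursively down to single elements, such that the resulting tree has depth $O(\log n)$ and every node $w$ satisfies $|\partial w|\le k=O(b)$. For a banded matrix, sort the elements by the smallest index they touch and halve the list repeatedly. This gives $k=2b+2$. In general, one computes a tree decomposition of width $O(b)$ in time $2^{O(b)}n$ [17], and converts it to a binary one of width $O(b)$ and depth $O(\log n)$ [3]. Assign each element to a bag containing its indices, bisect the elements of each bag evenly, and group the bags by subtrees. Every boundary then lies in one bag. We number the indices in the left-to-right order of their mass elements in the tree.

A *state* of $w$ is a pair $\alpha=(I,J)$ of subsets of $\partial w\cup\{0\}$ of equal size. It defines the minor
$$p_{w,\alpha}=\det X_w(w^\circ\cup I,\;w^\circ\cup J),$$
where $w^\circ$ is listed first, in the same order for rows and columns. The empty minor is $1$.

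Let $w=w'\sqcup w''$ and $S=w^\circ\setminus(w'^\circ\cup w''^\circ)$. The rows and columns in $w'^\circ$ vanish in $X_{w''}$, and vice versa. The expansion of the determinant of a sum therefore gives
$$p_{w,\alpha}=\sum_{\beta,\gamma}\pm\,p_{w',\beta}\,p_{w'',\gamma}. \tag{2}$$
The sum runs over states $\beta=(I',J')$ and $\gamma=(I'',J'')$ with $I'\sqcup I''=I\cup S$ and $J'\sqcup J''=J\cup S$. The signs depend only on the relative order of the indices in these sets.

We use (2) for three kinds of *splittings*: $w=w'\sqcup w''$ and $(w')^c=w^c\sqcup w''$ for a node $w$ with children $w',w''$, and $\mathcal E=w\sqcup w^c$ for a node $w$. Since $\partial(w^c)=\partial w$, there are always $2^{O(b)}$ terms.

**Example 1.** It would be cheaper to store a Schur complement instead of all minors, but this loses information. Eliminating the first variable from
$$\begin{bmatrix}\theta&1&1\\1&1&0\\1&0&1\end{bmatrix},\qquad 0<\theta\ll1,$$
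gives a $2\times2$ matrix whose entries and determinant are all of order $1/\theta$. Recovering the determinant from the entries loses $\log(1/\theta)$ digits, even after a random relative perturbation of the original matrix.

### 2.3 Analysis of cancellation

We call $\xi_{uv}$, $m_v$, $g_v^{(1)}$ and $g_v^{(2)}$ *symbols*, and treat $\xi_{uv}$ and $\xi_{vu}$ as different symbols for $u\ne v$. For a polynomial $F$ that is affine in each symbol, let $D_xF$ be the sum of its monomials that contain the symbol $x$.

**Lemma 2.** *For every such $F$, every symbol $x$ and every $\kappa>0$,*
$$\mathbb P\big(|D_xF|>\kappa|F|\big)\le C\sigma^{-1}\kappa^{-1/2}.$$

*Proof.* Condition on all random variables except the variable $\xi$ underlying $x$. Then $F=F_0+F_1\xi+F_2\bar\xi+F_3|\xi|^2$, with $F_2=F_3=0$ if $\xi$ is real. Write $\xi=1+\sigma\zeta$, and let $\mu$ be the maximum of $|F|$ over the range of $\zeta$. The functions $1,\zeta,\bar\zeta,|\zeta|^2$ are linearly independent on the unit square, as are $1,\zeta$ on the unit interval. Hence $|F_i|\le C\sigma^{-2}\mu$ for all $i$, and so $|D_xF|\le C\sigma^{-2}\mu$.

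The case $\mu=0$ is trivial. Otherwise we use the Remez inequality of [4]: a polynomial of degree at most two with maximum modulus $\mu$ on the unit square or interval has modulus at most $s\mu$ on a set of measure at most $C\sqrt s$. Take $s=C/(\sigma^2\kappa)$. ∎

Let $Z_j(t)$ be the diagonal matrix whose first $j$ diagonal entries equal $z_{t+1}$ and whose others equal $z_t$. We call $(Z,f,g)$ *admissible* if
$$Z=Z_j(t),\qquad f\in\{0,e_1,\dots,e_n\},\qquad g\in\{0,e_1,\dots,e_n,g^{(1)},g^{(2)}\}$$
for some $t\in\mathcal G$ and $0\le j\le n$. Set $K=2^{Cb^2L}$. In particular, $K$ exceeds $n$ and the number of terms in (2).

**Lemma 3.** *With probability at least $1-\delta/8$, the following hold for all admissible triples, all splittings and all states.*

*(a) The absolute values of the terms in (2) add up to at most $K|p_{w,\alpha}|$.*

*(b) Every minor $p$ in (2) satisfies $|D_xp|\le K|p|$ for every symbol $x$.*

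*(c) Every minor $p$ in (2), and also $p=1$, satisfies $\min\{|\operatorname{Re}\omega p|,|\operatorname{Im}\omega p|\}\ge|p|/K$.*

*Proof.* The minor $p_{w,\alpha}$ is a signed sum over selections of cells of $w$, with one cell in each of its rows and columns. Every cell has its own symbol, except for the border cell coming from a unit vector $f$ or $g$. That cell belongs to all selections or to none. Thus the minor is affine in each symbol, and $D_x$ retains the selections containing the cell of $x$.

A term of (2) collects the selections in which the rows $I'$ and columns $J'$ are covered by cells of $w'$, and the rows $I''$ and columns $J''$ by cells of $w''$. Classify these selections by the set $\mathcal C$ of cells that they use in the rows $I\cup S$ and the columns $J\cup S$. Then $|\mathcal C|\le4k+2$, so there are $n^{O(b)}$ classes. Because $\mathcal C$ covers all these rows and columns, its class consists of all selections that contain $\mathcal C$. The sum over the class is therefore $D_{x_1}\cdots D_{x_s}p_{w,\alpha}$, where $x_1,\dots,x_s$ are the symbols in $\mathcal C$.

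Apply Lemma 2 to each step of each such chain, and to each pair $p,x$ in (b). These are $2^{O(bL)}$ inequalities in total. For a suitable $\kappa=2^{O(bL)}$ they all hold with probability at least $1-\delta/16$. This gives (b), and it gives (a) with the factor $n^{O(b)}\kappa^{4k+2}\le K$.

Finally, $\omega$ is independent of the minors, so each inequality in (c) fails with probability $O(1/K)$. A union bound completes the proof. ∎

From now on we assume that (a)–(c) hold.

## 3 Computation of minors in a logarithmic format

### 3.1 The format

We use the working precision $\eta=2^{-P}$ with $P=\lceil Cb^2L^2\rceil$, and the degree $d=P+\lceil\log_2(n\log(2/h))\rceil$. A quantity is called *negligible* if it is bounded by $\eta\,(KP)^{O(\log n)}$. The constant in $P$ is chosen last, so that all negligible quantities occurring below are smaller than $h$. This is possible because $\log n\cdot\log K=O(b^2L^2)$.

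Let $R:\mathcal G\to\mathbb R\setminus\{0\}$. A *table* of accuracy $\eta_0$ for $R$ is a partition of $\mathcal G$ into intervals, called *pieces*, on which $R$ has constant sign. For each piece we store the sign and a polynomial $\varphi$ of degree at most $d$, with coefficients of $\mathrm{poly}$ bits, such that
$$\big|\varphi(t)-\log|R(t)|\big|\le\eta_0\quad\text{at all integers }t\text{ of the piece}.$$

The next lemma shows that polynomials in $z$ have short tables. Dyadic intervals are those obtained by repeatedly halving $\mathcal G$.

**Lemma 4.** *Let $R(t)$ be the value at $z_t$ of a nonzero real polynomial of degree at most $m\le n$. On all but $O(m\log T)$ dyadic intervals, $R$ has constant sign and $\log|R|$ is within $\eta$ of a polynomial of degree at most $d$.*

*Proof.* For each nonzero root $\zeta$, put $s_\zeta=h^{-1}\log|\zeta|$. Consider a dyadic interval with $\ell$ points and midpoint $t_0$ such that $|s_\zeta-t_0|\ge2\ell$ for all $\zeta$. This excludes at most $4m$ intervals of each length. The sign of $R$ is constant on the interval.

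Up to an affine function of $t$, $\log|R(t)|$ is the real part of
$$\sum_{s_\zeta>t_0}\log(1-e^{ht}/\zeta)+\sum_{s_\zeta<t_0}\log(1-\zeta e^{-ht}).$$
On the complex disc $|t-t_0|\le\ell$, each quantity subtracted from $1$ has modulus at most $e^{-h}$. The sum is thus analytic there and bounded by $m\log(2/h)$. Its Taylor polynomial of degree $d$ has error at most $2^{-d}m\log(2/h)\le\eta$ for $|t-t_0|\le\ell/2$. ∎

### 3.2 Operations in the format

We need two elementary tools.

First, given a polynomial with rational coefficients and a rational threshold, an interval of integers can be cut into $O(\text{degree}+1)$ subintervals on each of which the polynomial stays on one side of the threshold. Sturm sequences and bisection do this exactly, in time polynomial in the degree and the bit lengths.

Second, call an interval *long* for degree $d$ if it has at least $4(d+1)^3$ points. On such an interval, let $\mathcal I$ denote interpolation at the $d+1$ Chebyshev points, rounded to integers. The unrounded points have Lebesgue constant at most $d+1$. By Markov's inequality, rounding changes the value of a polynomial $\varphi$ of degree $d$ by at most $\|\varphi\|_\infty/(2d+2)$. It follows that the rounded points are distinct and
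$$\|\mathcal I\|_{\infty\to\infty}\le2(d+1). \tag{3}$$

Tables are multiplied by adding their polynomials on the common refinement of the partitions. Addition is performed by Algorithm 1. Its last two steps recompress the result, so that the number of pieces depends on the degree of the sum and not on how the sum was computed.

> **Algorithm 1** (Sum of tables)
>
> **Input:** Tables of accuracy $\eta_0\ge\eta$ for $R_1,\dots,R_r$, with polynomials $\varphi_s$. Put $\eta_1=40rK^2\eta_0$.
>
> **Output:** A table for $R=R_1+\dots+R_r$.
>
> 1. Refine the partitions until, on each piece, one $\varphi_*$ is the largest of the $\varphi_s$, and each $\varphi_s-\varphi_*$ stays either below $-P$ or in $[-P,0]$.
> 2. In $\sum_s\operatorname{sign}(R_s)e^{\varphi_s-\varphi_*}$, drop the terms of the first kind. In the others, replace the exponential by a Taylor polynomial with error $\eta$ on $[-P,0]$. Call the resulting polynomial $\psi$.
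> 3. Refine until $\psi$ has constant sign and $|\psi|$ stays in one interval $[2^j,2^{j+1}]$. Form $H=\varphi_*+\log|\psi|$, with the logarithm replaced by a Taylor polynomial with error $\eta$ on that interval.
> 4. Visit the dyadic intervals from the top. Accept a long interval, with the polynomial $\mathcal IH$, if the sign is constant and $|H-\mathcal IH|\le(4d+6)\eta_1$ on it. Otherwise visit its halves. Split an interval that is not long into single points.
> 5. Round all coefficients with absolute error at most $\eta T^{-d}/(d+1)$.

**Lemma 5.** *Suppose that $R(t)$ is the value at $z_t$ of a real polynomial of degree at most $m\le n$, that $\sum_s|R_s|\le4K^2|R|$ on $\mathcal G$, and that $\eta_1\le1$. If the input has $n_0$ pieces in total, Algorithm 1 returns a table of accuracy $O(d\eta_1)$ with $O((m+1)d^3\log T)$ pieces, using $(n_0+m)\,r^{O(1)}\mathrm{poly}$ bit operations.*

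*Proof.* We have $e^{\varphi_*}\le8K^2|R|$, and therefore
$$|e^{\varphi_*}\psi-R|\le2\eta_0\sum_s|R_s|+r\eta e^{\varphi_*}\le16rK^2\eta_0|R|.$$
Hence $\psi$ has the sign of $R$, $1/(16K^2)\le|\psi|\le2r$, and $|H-\log|R||\le\eta_1$. Both Taylor polynomials have degree $O(P)$. By the first tool, steps 1–3 produce $n_0r^{O(1)}\mathrm{poly}$ pieces at a cost of the same form.

Consider a long interval on which the conclusion of Lemma 4 holds. There $H$ is within $2\eta_1$ of a polynomial of degree $d$, so the interval is accepted by (3). Thus step 4 visits $O((m+1)\log T)$ intervals, which gives the number of pieces. The acceptance test gives the accuracy. The test is decided exactly, by the first tool, on each piece of $H$ that meets the interval. On each dyadic level, the number of such intersections is at most the number of pieces of $H$ plus the number of visited intervals. This proves the cost bound. ∎

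### 3.3 Computation of minors

A complex minor $p$ is stored as the two tables of $\operatorname{Re}\omega p$ and $\operatorname{Im}\omega p$.

**Lemma 6.** *(i) Let $Z=z_tI$, $f=0$ and $g\in\{0,g^{(1)},g^{(2)}\}$. For every node $w$, each minor $p_{w,\alpha}$ vanishes either everywhere or nowhere on $\mathcal G$. Tables of negligible error, with $|w|\,\mathrm{poly}$ pieces, can be computed for all nonvanishing minors in a total of $2^{O(b)}n\,\mathrm{poly}$ bit operations.*

*(ii) Afterwards, let $(Z_j(t),f,g)$ be admissible, with $t+1\in\mathcal G$ and $g\in\{0,e_1,\dots,e_n\}$. Any minor of a node or of its complement can be evaluated with negligible relative error in $2^{O(b)}\mathrm{poly}$ bit operations.*

*Proof.* (i) At a leaf, each minor is a constant multiple of $1$ or of $z_t$. It is zero, or else (c) provides tables with one piece. At an inner node, (a) shows that $p_{w,\alpha}$ vanishes at a grid point exactly when all terms in (2) do. The first claim follows by induction, and the vanishing minors are known exactly.

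Write each term of $\omega p_{w,\alpha}$ as $\pm\bar\omega\,(\omega p_{w',\beta})(\omega p_{w'',\gamma})$. Its real part is a sum of four products of tabulated functions and constants. By (a) and (c), the absolute values of all these products add up to at most $4K^2|\operatorname{Re}\omega p_{w,\alpha}|$. Moreover, $\operatorname{Re}\omega p_{w,\alpha}$ is a real polynomial in the real variable $z$, of degree at most $\min\{|w|,n\}$. The same holds for the imaginary part, so Lemma 5 applies to both.

Each level multiplies the error by $(KP)^{O(1)}$, so the error stays negligible. The bit lengths do not accumulate. Indeed, the largest tabulated logarithm at most doubles in modulus from one level to the next, up to an additive $O(\log K)$, and is therefore at most $2^{\mathrm{poly}}$. By Lagrange's formula, the coefficients rounded in step 5 then have $\mathrm{poly}$ bits. The cost bound follows from $\sum_w|w|=O(bn\log n)$.

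(ii) Apart from the nodes on at most three paths to the root, every node has no border cell and sees only one of the values $z_t,z_{t+1}$. Its minors are read from the tables for $g=0$. Evaluate (2) upwards along the three paths, in floating-point arithmetic with $\mathrm{poly}$ bits. For a complement, continue downwards from the root with the splittings $(w')^c=w^c\sqcup w''$. There are $O(\log n)$ steps. By (a), each multiplies the relative error by $O(K)$, and zeros are reproduced exactly. ∎

## 4 Computation of eigenvalues and eigenvector entries

### 4.1 Location of the eigenvalues

We shall replace each eigenvalue by a neighbouring grid point. This is harmless for a column of $N(z)$ only if the entries of that column have no zeros nearby. The next lemma guarantees this for the columns in which the spectral projector has a large diagonal entry.

**Lemma 7.** *With probability at least $1-\delta/8$, every nonzero eigenvalue $\lambda$ of $\tilde A$, with spectral projector $\Pi$, has the following properties.*

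*(i) $z_{-T}<|\lambda|<z_{T-1}$.*

*(ii) If $\Pi_{cc}\ge1/(4n)$, then each $N_{jc}$ is either the zero polynomial or has no zero in the disc $|z-\lambda|\le\rho|\lambda|$.*

*(iii) $\lambda$ is simple, and its distance from every other eigenvalue exceeds $\rho|\lambda|$.*

*Proof.* (i) The nonzero entries of $A$ have moduli in $[2^{-E},2^E]$, where $E=2^{\tau+1}$. Each coefficient of $\chi$ is a sum of distinct monomials of degree $n$ in the symbols, each of modulus at least $2^{-En}$. If the sum is not empty, $n$ operators $D_x$ isolate one monomial. Apply Lemma 2 to these steps with $\kappa=(Cn^2/(\sigma\delta))^2$. With probability at least $1-\delta/16$, every nonzero coefficient has modulus at least $\kappa^{-n}2^{-En}$. All coefficients are bounded by $2^{O(n(E+L))}$. Cauchy's bound for roots gives $|\log|\lambda||=O(n(E+L))$, and (i) follows from the choice of $T$.

(ii) Fix $c$ and condition on all variables except $m_c$. The polynomials $N_{1c},\dots,N_{nc}$ do not involve row $c$ of $A_0-zM$, so they are now fixed. Those that are nonzero have at most $n^2$ roots in total. If one of the roots is within $\rho|\lambda|$ of $\lambda$, then $\log|\lambda|$ lies in a fixed set $\mathcal B$ of measure at most $3\rho n^2$.

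By Rellich's theorem, the eigenvalues and an orthonormal basis of eigenvectors of $\tilde A$ can be chosen analytic in $m_c$. Along a branch $(\lambda,q)$, differentiating $A_0x=\lambda Mx$ with $x=M^{-1/2}q$ gives
$$\frac{d\lambda}{dm_c}=-\frac{|q_c|^2}{m_c}\,\lambda .$$
On a nonzero branch, $\log|\lambda|$ is therefore monotone, and its slope is at least $1/(8n^2)$ in modulus wherever $|q_c|^2\ge1/(4n^2)$. The values of $m_c$ for which $|q_c|^2\ge1/(4n^2)$ and $\log|\lambda|\in\mathcal B$ thus have measure at most $24\rho n^4$.

If $\Pi_{cc}\ge1/(4n)$, some branch through $\lambda$ has $|q_c|^2\ge1/(4n^2)$. Summing over the branches and over $c$, we see that (ii) fails with probability at most $24\rho n^6/\sigma\le\delta/16$.

(iii) Some $c$ has $\Pi_{cc}\ge1/n$. The zeros of $N_{cc}$ interlace the eigenvalues of $\tilde A$, so (iii) follows from (ii). ∎

By Lemma 6, $\chi$ has no zero on the grid. Since $h\ll\rho$, the positive eigenvalues correspond one-to-one to the sign changes of $\chi$ between consecutive grid points. These are read from the table at the root.

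### 4.2 Column selection

Fix an eigenvalue $\lambda$ with $z_t<\lambda<z_{t+1}$, and a unit eigenvector $q$. We need an index $c$ for which $|q_c|$ is large, but we cannot afford to inspect $n$ entries for each eigenvalue. Algorithm 2 uses bisection on the partial sums $W_j=|q_1|^2+\dots+|q_j|^2$ instead.

> **Algorithm 2** (Column selection)
>
> **Input:** $t$ with $z_t<\lambda<z_{t+1}$.
>
> **Output:** An index $c$ and an approximation $\hat q_c$ of $|q_c|$.
>
> 1. When needed, evaluate $\phi_j=\det(A_0-Z_j(t)M)$ by Lemma 6(ii) and set $\hat W_j=(\phi_0-\phi_j)/(\phi_0-\phi_n)$.
> 2. Starting from $[0,n]$, halve the index range and keep the half on which $\hat W$ increases more, until the range is $[c-1,c]$.
> 3. Return $c$ and $\hat q_c=(\hat W_c-\hat W_{c-1})^{1/2}$.

**Lemma 8.** *Algorithm 2 costs $2^{O(b)}\mathrm{poly}$ bit operations and returns $c$ with $|q_c|^2\ge1/(4n)$. If the phase of $q$ is chosen such that $q_c>0$, then*
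$$\hat q_j:=\hat q_c\sqrt{\frac{m_j}{m_c}}\;\frac{N_{jc}(z_t)}{N_{cc}(z_t)}\qquad\text{satisfies}\qquad|\hat q_j-q_j|\le\frac{\varepsilon}{4n}|q_j|\quad\text{for all }j. \tag{4}$$

*Proof.* Let $\Delta=z_{t+1}-z_t\le2h\lambda$ and $Y=\lambda I-Z_j(t)$. Then $\|Y\|_2\le\Delta$ and $q^*Yq=\lambda-z_t-\Delta W_j$. Moreover,
$$\phi_j=\det M\cdot\det(\tilde A-\lambda I+Y).$$
Pass to an eigenbasis of $\tilde A$ starting with $q$, and take the Schur complement of the trailing block. By Lemma 7(iii), this block has determinant $\pi(1+O(nh/\rho))$, where $\pi$ is the product of $\lambda'-\lambda$ over the other eigenvalues $\lambda'$. The Schur complement equals $q^*Yq+O(\Delta h/\rho)$. Hence
$$\phi_j=\pi\det M\cdot\big(\lambda-z_t-\Delta W_j+O(\Delta nh/\rho)\big).$$
The evaluation errors are absorbed in the last term, and we obtain $\hat W_j=W_j+O(nh/\rho)$.

Each of the at most $\lceil\log_2n\rceil$ bisection steps keeps at least half of the increment, so $\hat q_c^2\ge1/(2n)$. It follows that $|q_c|^2\ge1/(4n)$ and that $\hat q_c$ has relative error $O(n^2h/\rho)$.

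Since $\lambda$ is simple, $N(\lambda)$ is a nonzero multiple of $M^{-1/2}qq^*M^{-1/2}$. Thus (4) would be exact with $q_c$ and $\lambda$ in place of $\hat q_c$ and $z_t$. Lemma 7(ii) applies to $c$, and factoring $N_{jc}$ into linear factors shows that $N_{jc}(z_t)=N_{jc}(\lambda)(1+O(nh/\rho))$. The choice of $h$ completes the proof. ∎

## 5 The overall divide-and-conquer method

### 5.1 Matrix of eigenvectors

Formula (4) gives access to single entries. To apply the matrix of eigenvectors quickly, we turn (2) into a linear recursion for vectors.

Call a state $\alpha=(I,J)$ *marked* if $0\in I$ and $0\notin J$. For $Z=z_tI$, the corresponding minor of a node $w$ is linear in $g$:
$$p_{w,\alpha}=g^Ty_{w,\alpha}(t).$$
The vector $y_{w,\alpha}(t)$ is supported on the indices whose mass elements belong to $w$. We normalize it by a tabulated function,
$$\nu_{w,\alpha}=\operatorname{Re}\big(\omega\,g^{(1)T}y_{w,\alpha}\big),\qquad u_{w,\alpha}=y_{w,\alpha}/\nu_{w,\alpha}.$$
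Properties (b) and (c) give
$$K^{-2}\|y_{w,\alpha}\|_\infty\le|\nu_{w,\alpha}|\le2n\|y_{w,\alpha}\|_\infty. \tag{5}$$
By Lemma 6(i), either $y_{w,\alpha}$ vanishes on the whole grid and is discarded, or $u_{w,\alpha}$ is defined everywhere and $\|u_{w,\alpha}\|_\infty\le K^2$.

The next lemma uses the second random vector to find intervals on which $u_{w,\alpha}$ can be interpolated, without forming this vector.

**Lemma 9.** *Outside an event of probability $\delta/8$, the following holds for all nodes $w$ and all remaining marked states $\alpha$. In $|w|\,\mathrm{poly}$ bit operations one can compute a set $\mathcal G_{w,\alpha}$ of $|w|\,\mathrm{poly}$ grid points such that, for all $t\in\mathcal G$,*
$$u_{w,\alpha}(t)=\sum_{s\in\mathcal G_{w,\alpha}}\ell_s(t)\,u_{w,\alpha}(s)+\text{a negligible error}. \tag{6}$$
*For each $t$, the nonzero weights $\ell_s(t)$ can be listed in $\mathrm{poly}$ operations, and $\sum_s|\ell_s(t)|=O(P^2)$.*

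*Proof.* Write $u=u_{w,\alpha}$. The real and imaginary parts of $\omega\,g^{(2)T}u$ are quotients of tabulated functions, and they are bounded by $2nK^2$. Subtract the tabulated logarithms and refine the partition at the threshold $-P$. Replace the exponential by zero below the threshold, and above it by a Taylor polynomial with error $\eta$ on $[-P,P]$. This produces $|w|\,\mathrm{poly}$ pieces on which $g^{(2)T}u$ differs negligibly from a polynomial whose degree is bounded by a fixed $d'=O(P^2)$.

On a piece that is long for degree $d'$, put the interpolation points for that degree into $\mathcal G_{w,\alpha}$. On the other pieces, take all points. By (3), $g^{(2)T}(u-\mathcal Iu)$ is negligible on every long piece.

It remains to pass from this scalar function to the vector. For a fixed interval and a fixed $t$ in it, the vector $\mathbf r=(u-\mathcal Iu)(t)$ does not depend on $g^{(2)}$. By Lemma 2, applied conditionally on the other variables, $\|\mathbf r\|_\infty\le K|g^{(2)T}\mathbf r|$ fails with probability at most $Cn\sigma^{-1}K^{-1/2}$. We take a union bound over all nodes, all states, all long intervals of $\mathcal G$ and all their points. There are $2^{O(b+L)}$ such choices, so the total failure probability is at most $\delta/8$. In particular, the inequality holds on the pieces that were actually chosen. ∎

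In (2) for a marked state, exactly one factor of each term is marked. Hence
$$u_{w,\alpha}(t)=\sum\pm\frac{\nu_{w',\beta}(t)\,p_{w'',\gamma}(t)}{\nu_{w,\alpha}(t)}\;u_{w',\beta}(t), \tag{7}$$
where $w'$ runs over both children of $w$, $w''$ is its sibling, and $\beta$ is marked. Property (a) for $g=e_1,\dots,e_n$ gives $\|y_{w',\beta}\|_\infty|p_{w'',\gamma}|\le K\|y_{w,\alpha}\|_\infty$. By (5), the coefficients in (7) are therefore bounded by $2nK^3$.

The vectors $\hat q$ from (4) have a similar expansion. The siblings $w$ of the nodes on the path from the mass element of $c$ to the root partition all other elements. If the mass element of $j$ lies in $w$, we expand $N_{jc}(z_t)$ by (2) for the splitting $\mathcal E=w\sqcup w^c$, with $f=e_c$ and $g=e_j$. In each nonzero term the factor belonging to $w$ is marked, and the other factor does not depend on $j$. With $x_c=\hat q_cm_c^{-1/2}$, this gives
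$$M^{-1/2}\hat q=x_ce_c+\sum_{w}\sum_{\alpha}\pm\frac{x_c\,\nu_{w,\alpha}(t)\,p_{w^c,\gamma}}{N_{cc}(z_t)}\;u_{w,\alpha}(t), \tag{8}$$
where $\gamma$ is the state paired with $\alpha$ in (2). By (a) and (5), the coefficients are bounded by $2nK\|M^{-1/2}\hat q\|_\infty\le4nK$. Lemma 6 provides all coefficients in (7) and (8) with negligible relative error.

Now insert (6) into the right-hand sides of (7) and (8). Let the columns of $U_i$ be the vectors $e_1,\dots,e_n$ and all vectors $u_{w,\alpha}(s)$, $s\in\mathcal G_{w,\alpha}$, for nodes $w$ of height at most $i$. The matrix $U_0$ has one nonzero entry per column and is computed directly. Equation (7) gives $U_i=U_{i-1}F_i$ up to a negligible error, where $F_i$ contains an identity block that copies the old columns. Equation (8) gives one last factor $F_l$, with $l=O(\log n)$. We define
$$\hat Q=M^{1/2}U_0F_1\cdots F_l. \tag{9}$$

Each factor has $2^{O(b)}n\,\mathrm{poly}$ nonzero entries and is computed at a cost of the same form. Its $1$-norm is $(KP)^{O(1)}$. The errors are thus amplified by at most $(KP)^{O(\log n)}$, and the columns of $\hat Q$ differ negligibly from the vectors $\hat q$. For the same reason, $\mathrm{poly}$ bits suffice for multiplying a vector by $\hat Q$ or $\hat Q^*$.

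### 5.2 Accuracy and computational complexity

> **Algorithm 3** (Spectral decomposition with high relative accuracy)
>
> 1. Draw the random numbers and build the tree of elements.
> 2. Compute the tables of Lemma 6 from the leaves to the root, using Algorithm 1.
> 3. For each sign change of $\chi$ between $z_t$ and $z_{t+1}$, return $z_t$ as an approximate eigenvalue and apply Algorithm 2.
> 4. Compute the sets $\mathcal G_{w,\alpha}$ and the factors in (9).
> 5. Repeat steps 2–4 for $-A$, changing the sign of the returned values. Merge the two factorizations by placing the first factors side by side and the others in block diagonal form.

**Theorem 10.** *Let $A\in\mathbb C^{n\times n}$ be a Hermitian floating-point matrix as in section 2.1, of bandwidth or treewidth at most $b$, and let $L=\tau+\log(n/(\varepsilon\delta))$. Algorithm 3 uses $2^{O(b)}nL^{O(1)}$ bit operations. With probability at least $1-\delta$, there is a Hermitian matrix*
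$$\tilde A=Q\Lambda Q^*,\qquad|\tilde A-A|\le\varepsilon|A|,\qquad Q^*Q=I,$$
*with $\Lambda$ the diagonal matrix of its nonzero eigenvalues, for which the following hold.*

*(i) The algorithm returns the rank of $\tilde A$ and every nonzero eigenvalue with relative error at most $\varepsilon$.*

*(ii) From the stored data, any entry of $Q$ can be computed with relative error at most $\varepsilon$ in $2^{O(b)}L^{O(1)}$ bit operations.*

*(iii) The algorithm returns a product $\hat Q$ of $O(\log n)$ sparse matrices with $\|\hat Q-Q\|_2\le\varepsilon$. For any vector $x$ of matching size, $Qx$ and $Q^*x$ can be computed with error at most $\varepsilon\|x\|_2$ in $2^{O(b)}nL^{O(1)}$ bit operations.*

*Proof.* The conclusions of Lemmas 3, 7 and 9 hold for both signs with probability at least $1-\delta$. Assume that they do. Statement (i) follows from section 4.1 and $h\le\varepsilon/2$. Statement (ii) follows from (4) and Lemma 6(ii). By (4), the matrix with columns $\hat q$ is within $\varepsilon/4$ of $Q$ in the Frobenius norm. The construction and application of (9) add negligible errors, which proves (iii).

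Step 2 costs $2^{O(b)}n\,\mathrm{poly}$ by Lemma 6. Step 3 makes at most $n$ calls to Algorithm 2, and step 4 was accounted for in section 5.1. Powers of $b$ are absorbed in $2^{O(b)}$. In the exceptional cases we stop the algorithm when it exceeds this bound. ∎

If $A$ is nonsingular, then $\tilde A$ is nonsingular almost surely, and $Q$ is a square unitary matrix.

## 6 Applications

### 6.1 Bidiagonal and acyclic matrices

A matrix is acyclic if the bipartite graph of its nonzero entries is a forest. Bidiagonal matrices are the main example. Demmel and Gragg [7] showed that these are exactly the sparsity patterns for which the entries always determine all singular values to high relative accuracy.

**Corollary 11.** *Let $B$ be an acyclic floating-point matrix with $n$ rows and columns in total. With probability at least $1-\delta$, all singular values of $B$ can be computed with relative error at most $\varepsilon$ in $nL^{O(1)}$ bit operations. At the same cost one obtains, in the forms (ii) and (iii) of Theorem 10, the singular vectors for the nonzero singular values of a matrix $D_1BD_2$, where $D_1,D_2$ are diagonal and $\|D_i-I\|_2\le\varepsilon$.*

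*Proof.* The graph of $\begin{bmatrix}0&B\\B^*&0\end{bmatrix}$ is a forest. Apply Theorem 10 with $b=1$ and tolerance $\varepsilon/(Cn)$. The perturbed matrix has the same block form, with a block $\tilde B$. Its positive eigenvalues are the nonzero singular values of $\tilde B$, and the corresponding eigenvectors are the stacked singular vectors divided by $\sqrt2$.

Traversing each tree from a root, we can write $\tilde B=D_1BD_2$, where each diagonal entry of $D_i$ is a product of at most $n$ factors $(\tilde b_{uv}/b_{uv})^{\pm1}$. Thus $\|D_i-I\|_2\le\varepsilon/4$. By the minimax principle, the ratio of corresponding nonzero singular values of $\tilde B$ and $B$ lies between $(1-\varepsilon/4)^2$ and $(1+\varepsilon/4)^2$, and the ranks agree. ∎

For a backward error of this multiplicative form, the errors in the singular vectors are governed by relative gaps [12].

If $A$ is real and its graph is a forest, the same traversal removes the phases of the perturbation by a diagonal unitary similarity within $O(n\varepsilon)$ of $I$. After dividing the tolerance by $Cn$, the real parts of the output therefore satisfy the error bounds of Theorem 10 for a real $\tilde A$. For a nonsingular Jacobi matrix, $n$ queries for the first row of $Q$ then give all Gauss weights of an entrywise nearby Jacobi matrix, each with small relative error.

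### 6.2 Graded matrices

**Corollary 12.** *In Theorem 10, let $A=DHD$, where $D$ is positive diagonal and $H$ has unit diagonal and smallest eigenvalue at least $1/\kappa>0$. With probability at least $1-\delta$, all eigenvalues of $A$ can be computed with relative error at most $\varepsilon$ in $2^{O(b)}n(L+\log\kappa)^{O(1)}$ bit operations.*

*Proof.* We argue as in [10]. With the tolerance $\varepsilon/(4n\kappa)$ we have $\|D^{-1}(\tilde A-A)D^{-1}\|_2\le\varepsilon/(4\kappa)$, and hence $|x^*(\tilde A-A)x|\le(\varepsilon/4)\,x^*Ax$ for all $x$. The minimax principle gives the claim. ∎

### 6.3 Matrices in factored form

Small eigenvalues are often determined by the factors of a matrix and not by its entries. The MRRR algorithm [11] is built on this fact.

**Corollary 13.** *In Theorem 10, partition $A$ into $2\times2$ blocks with $A_{22}$ invertible. Then (i)–(iii) can be achieved, at the same cost, for the spectral decomposition of $\tilde A_{11}-\tilde A_{12}\tilde A_{22}^{-1}\tilde A_{21}$, where $\tilde A$ is Hermitian and $|\tilde A-A|\le\varepsilon|A|$.*

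*Proof.* Introduce mass elements only for the indices of the first block, so that $M=\operatorname{diag}(M_1,0)$, and obtain $\tilde A$ by scaling $A_0$ on both sides with $\operatorname{diag}(M_1^{-1/2},I)$. The block $(A_0)_{22}$ is invertible almost surely. Let $S_0$ be its Schur complement. Then $\chi(z)$ and the leading block of $N(z)$ are the determinant and the adjugate of $S_0-zM_1$, multiplied by the constant $\det(A_0)_{22}$. The same constant appears in the determinants $\phi_j$.

Sections 2 and 3 and Lemma 7(i) use only the expansion into cells, so they are unchanged. The remaining arguments apply to $S_0-zM_1$, because $S_0$ is Hermitian and independent of $M_1$, and because the constant cancels in $\hat W_j$ and in (4). ∎

This covers $BDB^*$ with banded $B$ and invertible real diagonal $D$, through the matrix $\begin{bmatrix}0&B\\B^*&-D^{-1}\end{bmatrix}$, which is banded after interleaving the indices. The backward error is then a small relative change in each entry of $B$ and $D$.

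## 7 Conclusion

We have shown that high relative accuracy does not require quadratic complexity. For fixed bandwidth or treewidth, a spectral decomposition with a small entrywise backward error can be computed in a quasilinear number of bit operations, and its eigenvalues and eigenvector entries are obtained with small relative errors.

The result is a complexity bound. We have not implemented the method or optimized the powers of $L$, and its working precision exceeds that of dqds or MRRR. For real matrices whose graph contains cycles, the backward error is complex Hermitian, because Lemma 3 treats $\xi_{uv}$ and $\bar\xi_{uv}$ as separate symbols. We do not know whether real perturbations suffice, or whether the factor $2^{O(b)}$ can be replaced by a polynomial in $b$.
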